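# Stochastic Approximation for Interacting Langevin Particles: Polynomial-Time Relaxation to Local Minimizers under Bounded Analytic Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Hsieh and Krause showed that, for a fixed number $N$ of particles, stochastic approximation schemes inherit the limit sets of the continuous-time particle system. Their passage to the mean-field problem assumes uniform propagation of chaos, which fails on landscapes with several stationary points.

We describe the long-time behavior without that assumption, for Langevin particles with free energy $R(\int\varphi\,d\mu)+\mathrm{KL}(\mu\|e^{-V})$. Here $V$ is dissipative with bounded Hessian, $\varphi$ is a Hilbert-valued map bounded together with two derivatives, and $R$ is real-analytic with Hessian bounded on bounded sets. This covers every even Schwartz pair interaction at every temperature.

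With step sizes of order $k^{-\varrho}$, $0<\varrho<1$, and controlled noise and bias, the law of every iterate after $\mathrm{poly}(N)$ steps is close to a mixture of finitely many phases. The phases do not depend on the algorithm, and each concentrates on local minimizers. No convexity or nondegeneracy is assumed.

The key result is that the low spectrum of the particle system agrees, up to constant factors, with that of a diffusion in a fixed dimension at temperature $1/N$. Hence the relaxation time is either polynomially bounded or exponential in $N$, even without analyticity. The polynomial exponents depend on the model, and we show that no universal exponent exists.

## 1 Introduction

Noisy training of wide networks and particle simulation of kinetic equations both use $N$ interacting points to decrease a free energy over probability measures. When that free energy is not convex, one wants to know what the algorithm returns and how long it takes to do so.

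Karimi, Hsieh and Krause [16] handle the time discretization. For fixed $N$, they prove that a broad class of noisy, biased schemes converges to the internally chain-transitive sets of the particle system. To reach a mean-field conclusion, they assume propagation of chaos uniformly in time [16, App. B.2]. This cannot hold for all initial laws once the mean-field equation has two stationary points, because the particle system has only one invariant law.

**§ Contributions.** For the gradient systems of Section 2, we prove the following.

1. For analytic $R$, every iterate after polynomially many steps is close in law to a mixture of finitely many phases, each concentrated on local minimizers (Theorem 1). The algorithm thus leaves saddle points of any order of degeneracy. The possible limit laws of its empirical measure lie in one finite-dimensional simplex.
2. For $C^2$ functions $R$, the low spectrum of the particle system is equivalent to that of a diffusion in fixed dimension. This determines the spectral gap up to polynomial factors. For analytic $R$, it does the same for every exponentially small eigenvalue (Theorem 2).
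3. Even with a single local minimizer, the relaxation time can exceed any prescribed power of $N$ (Proposition 3).

**§ Related work.** Bianchi, Hachem and Priser [5] study the joint limit in iterations and particles. For granular media they obtain convergence to critical points in an ergodic sense. Theorem 1 gives local minimizers, individual iterates and rates. The results of [17, 27] on escaping saddles in Wasserstein space rely on negative curvature, so they do not separate minimizers from degenerate saddles.

Functional inequalities uniform in $N$ are known under weak interaction, convexity or related criteria [4, 9, 14, 22, 25]. Their relation to Łojasiewicz-type inequalities is studied in [24, 29]. A uniform log-Sobolev inequality forces every stationary point to be a global minimizer [11], so it excludes even one saddle. For landscapes with several equilibria, [10, 28] work on the large-deviation scale, which cannot distinguish polynomial from other subexponential times. The works [8, 18] concern stable equilibria and the sampling of local minimizers.

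The closest works are those of Bauerschmidt, Bodineau and Dagallier [4] and of Monmarché [23]. The first decomposes the interaction into modes and derives a uniform log-Sobolev inequality from convexity or a Polyak–Łojasiewicz condition on the coarse-grained free energy. The second analyzes metastability in toy models whose barycenter is exactly a finite-dimensional diffusion, as a benchmark for the general case. Theorem 2 shows that such a diffusion governs the low spectrum of every model in our class.

**§ Ideas taken from earlier work.** The auxiliary Gaussian field and the two-scale estimates follow [4, 13]. Lemma A.4 is a weighted form of the Helffer–Ledoux argument [19], used for mean-field systems in [14, 22, 25]. The finite-dimensional eigenvalue bounds follow Holley, Kusuoka and Stroock [15] and Miclo [21]. Finite-dimensional reduction of degenerate Laplace integrals appears in [7], and the use of a time with small Fisher information in [3, 20]. Our tracking lemma isolates the accumulated perturbation as in [16], but uses relative entropy in place of Grönwall's inequality.

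## 2 Mean-Field Systems and Their Stochastic Approximation

### 2.1 The particle system

Let $\mathbb H$ be a separable real Hilbert space, $\varphi:\mathbb R^d\to\mathbb H$ and $R:\mathbb H\to\mathbb R$. Let $\nu=e^{-V}dz$ be a probability measure. On the Wasserstein space $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$ consider
$$F(\mu)=R(\mu(\varphi))+\mathrm{KL}(\mu\|\nu),\qquad \mu(\varphi)=\int\varphi\,d\mu .$$

**Assumption 1.** $V$ is $C^2$ with bounded Hessian, and $\langle z,\nabla V(z)\rangle\ge\alpha|z|^2-\beta$ for some $\alpha,\beta>0$.

**Assumption 2.** $\varphi$ is $C^2$, and $\varphi$, $D\varphi$, $D^2\varphi$ are bounded. $R$ is $C^2$, and its Hessian is bounded on bounded sets.

For $x\in(\mathbb R^d)^N$ write $\mu_x=\frac1N\sum_i\delta_{x^i}$ and $h(x)=\mu_x(\varphi)$. The particle system is
$$dX_t=\boldsymbol b(X_t)\,dt+\sqrt2\,dB_t,\qquad \boldsymbol b^i(x)=-\nabla V(x^i)-D\varphi(x^i)^*\nabla R(h(x)).\tag{PS}$$
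It is reversible for $\pi_N\propto e^{-NR(h(x))}\nu^{\otimes N}$. We denote its semigroup by $S_t$, its Dirichlet form by $\mathcal E(f)=\int|\nabla f|^2d\pi_N$, and the eigenvalues of this form by $0=\lambda_1<\lambda_2\le\cdots$.

### 2.2 The landscape

For $\theta\in\mathbb H$, let $\nu_\theta\propto e^{-\langle\theta,\varphi\rangle}\nu$. A measure $\mu$ is *stationary* if $\mu=\nu_{\nabla R(\mu(\varphi))}$. A *well* is a connected component of the set of stationary measures that consists entirely of local minimizers of $F$.

**Assumption 3.** $R$ is real-analytic near $\mu(\varphi)$ for each stationary $\mu$.

Neither $V$ nor $\varphi$ has to be analytic. For pair interactions $R$ is quadratic, so Assumption 3 is automatic.

For two measures, or two sets of measures, let $H(\cdot,\cdot)$ be the infimum of $\sup F$ over continuous paths joining them. Fix a global minimizer $\mu_*$ and define the *critical depth*
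$$\Delta_*=\sup\{H(\mu,\mu_*)-F(\mu):\mu\text{ stationary}\}.$$

### 2.3 The algorithms

We use the template of [16]:
$$x_{k+1}=x_k+\gamma_{k+1}\big(\boldsymbol b(x_k)+\zeta_{k+1}+\varepsilon_{k+1}\big)+\sqrt{2\gamma_{k+1}}\,\xi_{k+1}.\tag{SAA}$$
All sequences are adapted to a filtration $(\mathcal F_k)$. The vector $\xi_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$.

**Assumption 4.** There are $K\ge1$ and $\varrho\in(0,1)$, independent of $N$, such that the deterministic steps satisfy $K^{-1}k^{-\varrho}\le\gamma_k\le Kk^{-\varrho}$, the initialization satisfies $\mathbb E|x_0|^2\le KN$, and
$$\mathbb E[\zeta_{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E|\zeta_{k+1}|^2\le K(N+\mathbb E|x_k|^2),\qquad \mathbb E|\varepsilon_{k+1}|^2\le K\gamma_{k+1}(N+\mathbb E|x_k|^2).$$

The noise may be shared among the particles. The bias may depend on $\xi_{k+1}$, as it does in implicit schemes.

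Throughout, $N$ is sufficiently large. That threshold and the positive constants $C,c,a,q$ may depend on $(d,V,\varphi,R)$ and, where relevant, on $K$, $\varrho$ and the accuracy exponent $p$ below. They never depend on $N$ or $k$.

## 3 Main Results

**Theorem 1.** Suppose Assumptions 1–3 hold. Then $F$ has finitely many wells $\mathcal M_1,\dots,\mathcal M_n$, with $n\ge1$. Each is compact, and $F$ is constant on each. There are exchangeable probability measures $\pi_N^1,\dots,\pi_N^n$ on $(\mathbb R^d)^N$, independent of the algorithm, with the following properties.

1. *Relaxation.* For every $p>0$ there is $q$ such that every scheme satisfying Assumption 4 obeys
$$\sup_{k\ge N^q}\ \min_{w}\ \mathcal W_1\Big(\mathrm{law}(x_k),\ \sum_{j=1}^nw_j\pi_N^j\Big)\le N^{-p}.$$
The minimum is over probability vectors, and $\mathcal W_1$ uses the unnormalized Euclidean norm on $(\mathbb R^d)^N$.
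2. *Localization.* If $x\sim\pi_N^j$, then $\mathbb E\,\mathcal W_2(\mu_x,\mathcal M_j)\le CN^{-a}$. As $N\to\infty$, the law of $\mu_x$ converges weakly to a probability measure $\mathsf P_j$ on $\mathcal M_j$.
3. *Persistence.* For all $t\ge0$, $\ \|\pi_N^jS_t-\pi_N^j\|_{\rm TV}\le C\sqrt{1+t}\,e^{-cN}$.

Since $\mathcal W_2(\mu_x,\mu_{x'})\le|x-x'|/\sqrt N$, parts 1 and 2 give
$$\sup_{k\ge N^q}\ \mathbb E\,\mathcal W_2\big(\mu_{x_k},\ \mathcal M_1\cup\dots\cup\mathcal M_n\big)\le CN^{-a}.$$
Moreover, along any sequence $k_N\ge N^q$, the laws of $\mu_{x_{k_N}}$ are relatively compact, and every limit is a convex combination of $\mathsf P_1,\dots,\mathsf P_n$. In the limit, the initialization, noise and bias affect only the weights.

**Corollary 1.** Under Assumptions 1–4, there are $a,q>0$ with the following property. For each fixed $r$ and each $k\ge N^q$, some probability measure $\mathsf P$ on $\bigcup_j\mathcal M_j$ satisfies
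$$\mathcal W_1\Big(\mathrm{law}(x_k^1,\dots,x_k^r),\ \int\mu^{\otimes r}\,\mathsf P(d\mu)\Big)\le C_rN^{-a}.$$

To state the spectral result under Assumption 3, number the wells so that their values satisfy $c_1\le\dots\le c_n$. Define their depths by $\delta_1=\infty$ and $\delta_j=\min_{i<j}H(\mathcal M_j,\mathcal M_i)-c_j$. Let $\Delta_2\ge\dots\ge\Delta_n$ be the decreasing rearrangement of $\delta_2,\dots,\delta_n$.

**Theorem 2.** Suppose Assumptions 1–2 hold. There are an integer $m$, a closed ball $D\subset\mathbb R^m$ and a function $\Psi\in C^{1,1}(D)$, all independent of $N$, with the following properties.

1. Let $\lambda_j^\Psi$ be the eigenvalues of the form $\frac1N\int_D|\nabla u|^2e^{-N\Psi}$, $u\in H^1(D)$, in $L^2(D,e^{-N\Psi})$. Then, with one constant for all $j$,
$$C^{-1}\min(\lambda_j^\Psi,1)\le\min(\lambda_j,1)\le C\min(\lambda_j^\Psi,1).$$
2. The spectral gap satisfies $N^{-q}e^{-N\Delta_*}\le\lambda_2\le N^qe^{-N\Delta_*}$.
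3. If Assumption 3 also holds, then each $\Delta_j$ is positive and
$$N^{-q}e^{-N\Delta_j}\le\lambda_j\le N^qe^{-N\Delta_j}\quad(2\le j\le n),\qquad \lambda_{n+1}\ge N^{-q}.$$

The form in part 1 is that of $dY_t=-\nabla\Psi(Y_t)dt+\sqrt{2/N}\,dB_t$, reflected in $D$. By part 3, an analytic model has a polynomially bounded relaxation time exactly when it has one well. In that case $\pi_N^1$ is exponentially close to $\pi_N$, so Theorem 1 also gives sampling from $\pi_N$ in polynomially many steps.

**Proposition 3.** For each $r\ge1$ there is a model in dimension $d=r+1$, satisfying Assumptions 1–3, with exactly two stationary measures: a degenerate saddle and the global minimizer $\mu_*$. For this model $\lambda_2\le CN^{-r/20}$. Moreover, from a suitable initial law, (PS) satisfies
$$\mathbb P\big(\mathcal W_2(\mu_{X_t},\mu_*)<1/4\big)\le CtN^{-r/20}\qquad\text{for all }t\geq 0.$$

## 4 Applications

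### 4.1 Two-layer neural networks with nonconvex losses

Consider data $(z_l,y_l)_{l\le M}$ and the network $f_\mu(z)=\int\kappa(\langle w,z\rangle)\,\mu(dw)$. Let
$$F(\mu)=\frac1M\sum_l\ell(f_\mu(z_l),y_l)+\mathrm{KL}(\mu\|\nu),$$
where $\nu$ is a nondegenerate Gaussian.

**Corollary 2.** Suppose $\kappa$ is $C^2$ with $\kappa,\kappa',\kappa''$ bounded, and $\ell$ is real-analytic in its first argument. Then Theorems 1 and 2 apply. With steps and initialization as in Assumption 4, Theorem 1 covers noisy stochastic gradient descent with fresh uniform minibatches of any size.

### 4.2 Kinetic equations

Let $F(\mu)=\frac12\iint W(z-z')\,d\mu\,d\mu+\mathrm{KL}(\mu\|\nu)$, with $V$ as in Assumption 1.

**Corollary 3.** Suppose $W(z)=\int\cos\langle\omega,z\rangle\,\varpi(d\omega)$ for a signed measure with $\int(1+|\omega|^4)\,d|\varpi|<\infty$. This holds for every even Schwartz function. Then Theorems 1 and 2 apply. With steps and initialization as in Assumption 4, Theorem 1 covers the Euler scheme and unbiased random-batch schemes. It also covers the proximal scheme of [16], provided $\gamma_k(\|\nabla^2V\|_\infty+\|\nabla^2W\|_\infty)\le1/2$.

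There is no condition on the sign or size of $W$. The result therefore holds at every fixed positive temperature, including at phase transitions.

## 5 Conclusion

For the analytic gradient systems considered here, the long-time output of a particle algorithm is described by finitely many phases, and is reached in a number of steps polynomial in $N$. The bounds concern a fixed model: we do not claim polynomial dependence on the dimension or the inverse temperature, and we do not compute the weights $w_j$. Unbounded features and the non-gradient examples of [16] are not covered.

## A Transfer of the Particle System to Fixed Dimension

This appendix uses only Assumptions 1–2.

**Lemma A.1.** The drift $\boldsymbol b$ is $L$-Lipschitz with $L$ independent of $N$, and
$$|\boldsymbol b(x)|^2\le C(N+|x|^2),\qquad \langle x,\boldsymbol b(x)\rangle\le-\tfrac\alpha2|x|^2+CN.$$
The measure $\nu$ satisfies a Poincaré inequality, and
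$$\int|z|^2g^2\,d\nu\le C\int(g^2+|\nabla g|^2)\,d\nu.\tag{A.1}$$

*Proof.* The Jacobian of $-\boldsymbol b$ is the sum of a bounded block-diagonal matrix and the matrix with blocks $\frac1ND\varphi(x^i)^*\nabla^2R\,D\varphi(x^j)$. Both have bounded operator norm. The other two bounds hold because $\boldsymbol b^i+\nabla V(x^i)$ is bounded.

Integration by parts gives
$$\alpha\int|z|^2g^2d\nu\le\int\big((\beta+d)g^2+2g\langle z,\nabla g\rangle\big)d\nu,$$
and (A.1) follows from Young's inequality. By (A.1) and Rellich's theorem, $H^1(\nu)$ embeds compactly in $L^2(\nu)$. This gives the Poincaré inequality. The same argument shows that (PS) has discrete spectrum. ∎

**§ The auxiliary field.** Set $r_0=\sup|\varphi|$, and choose $A\ge1$ with $\|\nabla^2R(h)\|\le A$ for $|h|\le r_0$. Let $\Pi$ project onto the first $m\ge1$ vectors of an orthonormal basis of $\mathbb H$, and put $\Pi^\perp=I-\Pi$. Define
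$$D=\{y\in\Pi\mathbb H:|y|\le r_0+1\},\qquad R_y(h)=R(h)+\tfrac A2|\Pi h-y|^2 .$$
For $y\in D$ and $|h|\le r_0$,
$$|\nabla R_y(h)|\le K_0,\qquad -A\Pi^\perp\preceq\nabla^2R_y(h)\preceq2AI,\tag{A.2}$$
where $K_0$ does not depend on $m$. Also $\nu_\theta\le e^{2r_0K_0}\nu$ whenever $|\theta|\le K_0$.

Each of the next three lemmas holds for all sufficiently large $m$, and we fix one such $m$. If $\mathbb H$ is finite-dimensional, one can take $\Pi=I$. Define
$$\Psi(y)=\min_\mu\{R_y(\mu(\varphi))+\mathrm{KL}(\mu\|\nu)\},\qquad \pi_{N,y}\propto e^{-NR_y(h(x))}\nu^{\otimes N}.$$

**Lemma A.2.**

1. The minimizer $\mu_y$ defining $\Psi(y)$ is unique, and $h_y=\mu_y(\varphi)$ is Lipschitz in $y$. Moreover $\mu_y\le C\nu$ and $|\mu_y-\mu_{y'}|\le C|y-y'|\,\nu$.
2. $\nabla\Psi(y)=A(y-\Pi h_y)$, and this vector points strictly outward on $\partial D$.
3. The map $y\mapsto\mu_y$ is a homeomorphism from the critical set of $\Psi$ onto the set of stationary measures. It preserves values, local and global minimality, and the heights $H$.
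4. If Assumption 3 holds, then $\Psi$ is analytic near its critical set.

*Proof.* Minimizers exist because KL has weakly compact sublevel sets and $\mu\mapsto\mu(\varphi)$ is weakly continuous. Differentiate along segments $(1-t)\mu+t\mu'$ and use the convexity of KL. This shows that a minimizer $\mu$, with $h=\mu(\varphi)$, also minimizes $\mu'\mapsto\langle\nabla R_y(h),\mu'(\varphi)\rangle+\mathrm{KL}(\mu'\|\nu)$. Hence $\mu=\nu_{\nabla R_y(h)}$, and
$$h=\nu_{\nabla R_y(h)}(\varphi).\tag{A.3}$$
In the same way, $F$ has a global minimizer, and its local minimizers are stationary.

The derivative of $\theta\mapsto\nu_\theta(\varphi)$ is $-\mathrm{Cov}_{\nu_\theta}(\varphi)$. Two solutions $(y,h)$ and $(y',h')$ of (A.3) therefore satisfy
$$(I+\Sigma G)(h-h')=A\Sigma(y-y').$$
Here $\Sigma$ is an average of such covariances with $|\theta|\le K_0$, and $G$ is an average of Hessians of $R_y$. For large $m$,
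$$\|\Pi^\perp\Sigma\Pi^\perp\|\le e^{2r_0K_0}\nu(|\Pi^\perp\varphi|^2)\le\tfrac1{2A}.$$
By (A.2), $I+\Sigma^{1/2}G\Sigma^{1/2}\succeq\frac12I$. Consequently
$$(I+\Sigma G)^{-1}=I-\Sigma^{1/2}(I+\Sigma^{1/2}G\Sigma^{1/2})^{-1}\Sigma^{1/2}G$$
is uniformly bounded. So (A.3) has a unique solution, which is Lipschitz in $y$. This proves part 1, which also gives $\mathcal W_2(\mu_y,\mu_{y'})\le C|y-y'|^{1/2}$.

Using $\mu_y$ as a competitor at $y'$ gives
$$\Psi(y')\le\Psi(y)+A\langle y-\Pi h_y,y'-y\rangle+\tfrac A2|y'-y|^2.$$
Exchanging $y$ and $y'$ yields the gradient formula. The gradient points outward because $|h_y|\le r_0$.

If $y$ is critical, then $\nabla R_y(h_y)=\nabla R(h_y)$, so $\mu_y$ is stationary. If $\mu$ is stationary, then $\mu(\varphi)$ solves (A.3) with $y=\Pi\mu(\varphi)$, so $\mu=\mu_y$ and $y$ is critical. The maps $y\mapsto\mu_y$ and $\mu\mapsto\Pi\mu(\varphi)$ are continuous, and
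$$F(\mu_y)\le\Psi(y),\qquad\Psi(\Pi\mu(\varphi))\le F(\mu),$$
with equality at critical points. Applying these maps to neighborhoods and to paths proves part 3.

Finally, the $h$-derivative of the equation (A.3) has the invertible form $I+\Sigma G$. The analytic implicit function theorem and part 2 give part 4. ∎

**Lemma A.3.** Write $\int e^{-NR_y(h(x))}d\nu^{\otimes N}=Z_N(y)e^{-N\Psi(y)}$. Then $c\le Z_N\le C$, and $Z_N$ converges uniformly on $D$ to a continuous function. The density $d\pi_{N,y}/d\mu_y^{\otimes N}$ is bounded in $L^2(\mu_y^{\otimes N})$, uniformly in $N$ and $y$.

*Proof.* Put $\mathcal R=R_y(h(x))-R_y(h_y)-\langle\nabla R_y(h_y),h(x)-h_y\rangle$ and $\Xi_N=\sqrt N(h(x)-h_y)$. The formula for $\mu_y$ and (A.2) give
$$e^{-NR_y(h(x))}\nu^{\otimes N}=e^{-N\Psi(y)}e^{-N\mathcal R}\mu_y^{\otimes N},\qquad -\tfrac A2|\Pi^\perp\Xi_N|^2\le N\mathcal R\le A|\Xi_N|^2.$$
Thus $Z_N(y)=\mathbb Ee^{-N\mathcal R}$, with the expectation under $\mu_y^{\otimes N}$. Jensen's inequality gives $Z_N\ge e^{-Ar_0^2}$.

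Let $U=\Pi^\perp(\varphi(z)-\varphi(z'))$ for independent $z,z'\sim\mu_y$. By dominated convergence and $\mu_y\le e^{2r_0K_0}\nu$, for large $m$ we have $\mathbb Ee^{8A|U|^2}\le2$ for every $y$. Hence $\mathbb E|U|^{2l}\le l!\,(8A)^{-l}$, and so $\mathbb E\cosh(t|U|)\le e^{t^2/(8A)}$.

The convexity of $s\mapsto\cosh\sqrt s$ gives, for $u,v\in\mathbb H$,
$$\cosh|u+v|+\cosh|u-v|\le2\cosh|u|\cosh|v|.$$
Symmetrizing and applying this inequality to one summand at a time, we obtain
$$\mathbb E\cosh(t|\Pi^\perp\Xi_N|)\le\big(\mathbb E\cosh(t|U|/\sqrt N)\big)^N\le e^{t^2/(8A)}.$$
Averaging over $t\sim\mathcal N(0,2A)$ gives
$$\mathbb Ee^{-2N\mathcal R}\le\mathbb Ee^{A|\Pi^\perp\Xi_N|^2}\le\sqrt2.$$
This proves the upper bound on $Z_N$ and the $L^2$ bound.

Now let $y_N\to y$. Under $\mu_{y_N}^{\otimes N}$, the vector $\Xi_N$ converges in law to a centered Gaussian $\Xi$ with covariance $\mathrm{Cov}_{\mu_y}(\varphi)$. Indeed, Lindeberg's theorem applies to each finite-dimensional projection, and $\mu_{y_N}\le C\nu$ makes the remaining coordinates uniformly small in $L^2$. Taylor's formula and the uniform integrability just proved yield
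$$Z_N(y_N)\to\mathbb E\exp\big(-\tfrac12\langle\Xi,\nabla^2R_y(h_y)\Xi\rangle\big).$$
This holds for every convergent sequence in the compact set $D$. So the convergence is uniform and the limit is continuous. ∎

**Lemma A.4.** Uniformly in $N$ and $y\in D$, $\ \mathrm{Var}_{\pi_{N,y}}f\le C\int|\nabla f|^2d\pi_{N,y}$.

*Proof.* The conditional law of one particle given the others is $\rho\propto e^{-w}\nu$. By (A.2), the oscillation and the Hessian of $w$ are bounded independently of $m$, $N$ and $y$. So $\rho$ satisfies the Poincaré inequality and (A.1) with uniform constants.

Let $L_\rho$ be its Langevin generator, and let $f\in C_c^\infty$. The Poincaré inequality gives $\int|\nabla f|^2d\rho\le C\int(L_\rho f)^2d\rho$. Bochner's identity
$$\int(L_\rho f)^2d\rho=\int\Big(\|\nabla^2f\|_{\rm F}^2+\langle\nabla f,\nabla^2(V+w)\nabla f\rangle\Big)d\rho$$
then bounds $\int\|\nabla^2f\|_{\rm F}^2d\rho$ in the same way. Applying (A.1) to the components of $\nabla f$, we get
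$$\int(L_\rho f)^2d\rho\ge c_0\int(1+|z|^2)|\nabla f|^2d\rho,$$
with $c_0>0$ independent of $m$.

The function $\|\Pi^\perp D\varphi\|$ is bounded and tends to zero locally uniformly as $m$ grows. For large $m$, therefore,
$$A\|\Pi^\perp D\varphi(z)\|^2\le\tfrac{c_0}2(1+|z|^2)\qquad\text{for all }z.$$

Let $\mathcal L$ be the Langevin generator of $\pi_{N,y}$, and put $v_i=D\varphi(x^i)\nabla_if$. In Bochner's identity for $\mathcal L$, discard the off-diagonal blocks of $\nabla^2f$. With integrals against $\pi_{N,y}$, this gives
$$\int(\mathcal Lf)^2\ge c_0\sum_i\int(1+|x^i|^2)|\nabla_if|^2+\frac1N\int\sum_{i\ne j}\langle v_i,\nabla^2R_y\,v_j\rangle .$$
By (A.2),
$$\frac1N\sum_{i\ne j}\langle v_i,\nabla^2R_y\,v_j\rangle\ge-\frac AN\Big|\sum_i\Pi^\perp v_i\Big|^2-\frac{2A}N\sum_i|v_i|^2\ge-\sum_i\Big(A\|\Pi^\perp D\varphi(x^i)\|^2+\frac CN\Big)|\nabla_if|^2 .$$
Hence $\int(\mathcal Lf)^2\ge\frac{c_0}4\int|\nabla f|^2$ for large $N$. This is equivalent to a Poincaré inequality with constant $4/c_0$ [2, Prop. 4.8.3]. ∎

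**§ Coupling the two scales.** Define the probability measure
$$J_N(dx,dy)\propto e^{-NR_y(h(x))}\,\nu^{\otimes N}(dx)\,\mathbf 1_D(y)\,dy.$$
The ball $D$ contains the unit ball around $\Pi h(x)$. So the $x$-marginal has density $1+O(e^{-cN})$ with respect to $\pi_N$, uniformly in $x$. The $y$-marginal is $\sigma_N\propto Z_Ne^{-N\Psi}dy$.

Given $y$, the law of $x$ is $\pi_{N,y}$. Given $x$, the law of $y$ is $\mathcal N(\Pi h(x),I/(AN))$ conditioned on $D$. Write $\bar f(y)=\mathbb E_J[f(x)\mid y]$ and $\hat u(x)=\mathbb E_J[u(y)\mid x]$.

**Lemma A.5.** For $f\in H^1(\pi_N)$ and $u\in H^1(D)$,
$$\mathbb E_J(f-\bar f)^2+\tfrac1N\mathbb E_J|\nabla\bar f|^2\le C\,\mathcal E(f),\qquad \mathbb E_J(u-\hat u)^2+\mathcal E(\hat u)\le\tfrac CN\,\mathbb E_J|\nabla u|^2 .$$

*Proof.* By density it suffices to treat smooth functions. Lemma A.4 bounds $\mathbb E_J(f-\bar f)^2$. Since $x\mapsto h(x)$ is $C/\sqrt N$-Lipschitz, it also gives $\mathrm{Var}(\langle e,h\rangle\mid y)\le C/N$ for unit vectors $e$. Therefore
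$$|\nabla\bar f|^2=|AN\,\mathrm{Cov}(f,\Pi h\mid y)|^2\le CN\,\mathrm{Var}(f\mid y),$$
which proves the first estimate.

Since $D$ is convex, the Brascamp–Lieb inequality gives $\mathrm{Var}(u\mid x)\le(AN)^{-1}\mathbb E_J[|\nabla u|^2\mid x]$. As a function of $\Pi h$, the function $\hat u$ has gradient $AN\,\mathrm{Cov}(u,y\mid x)$. By Cauchy–Schwarz and the same inequality, its squared norm is at most $\mathbb E_J[|\nabla u|^2\mid x]$. The Lipschitz bound on $h$ completes the proof. ∎

## B The Main Theorems

### B.1 Proof of Theorem 1

We first construct the phases and show that they persist. We then prove relaxation, for the diffusion and for the algorithm. Last, we identify the empirical measure in each phase. The supporting lemmas are in Appendix B.4.

**§ Construction of the phases.** Take the sets $Y_j\subset D_j$ from Lemma B.1. By Lemma A.2, the wells are $\mathcal M_j=\{\mu_y:y\in Y_j\}$, which proves the opening claims. Define
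$$\sigma_N^j=\sigma_N(\,\cdot\mid D_j),\qquad\pi_N^j=\int\pi_{N,y}\,\sigma_N^j(dy).$$
Both $\pi_N$ and $\pi_N^j$ have second moment at most $CN$, because the one-particle conditionals of $\pi_N$ and $\pi_{N,y}$ are bounded by $C\nu$. Since $\int_{D_j}e^{-N\Psi}\ge cN^{-m}e^{-Nc_j}$, Lemma B.1 gives
$$\sigma_N^j\big(\mathrm{dist}(y,Y_j)\ge\eta\big)\le CN^me^{-cN\eta^{s_0}}.\tag{B.1}$$

We will use the following consequence of Cauchy–Schwarz twice. Suppose $\|g\|_{L^2(\pi_N)}\le2$ and $\mathbb E_J\big(g(x)-\sum_jv_j\mathbf 1_{D_j}(y)\big)^2\le\eta^2\le1$. Comparing squares and taking $x$-marginals gives
$$\Big\|g^2\pi_N-\sum_jv_j^2\,\sigma_N(D_j)\,\pi_N^j\Big\|_{\rm TV}\le C(\eta+e^{-cN}).\tag{B.2}$$

**§ Persistence.** Fix a smooth $\chi:D\to[0,1]$ that is supported in the interior of $D_j$ and equals $1$ near $Y_j$. Put $g=\hat\chi/\sqrt{\sigma_N(D_j)}$. By (B.1) and Lemma A.5,
$$\mathcal E(g)+\mathbb E_J\Big(g-\mathbf 1_{D_j}/\sqrt{\sigma_N(D_j)}\Big)^2\le Ce^{-cN}.$$
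So (B.2) gives $\|g^2\pi_N-\pi_N^j\|_{\rm TV}\le Ce^{-cN}$.

For the stationary diffusion, the spectral theorem gives
$$\mathbb E_{\pi_N}(g(X_t)-g(X_0))^2\le2t\,\mathcal E(g).\tag{B.3}$$
By reversibility and Cauchy–Schwarz,
$$\|(g^2\pi_N)S_t-g^2\pi_N\|_{\rm TV}\le\mathbb E_{\pi_N}|g^2(X_t)-g^2(X_0)|\le C\sqrt{t\,\mathcal E(g)}.$$
Since $S_t$ contracts total variation, part 3 follows.

**§ Relaxation of the diffusion.** Apply Lemma B.2 to each $D_j$, with $\Delta=0$ and a base point in $Y_j$. Combined with Lemma A.5, this gives linear functionals $\ell_j$ such that
$$\mathbb E_J\Big(f(x)-\sum_j\ell_j(\bar f)\mathbf 1_{D_j}(y)\Big)^2\le CN^{2m-1}\mathcal E(f).\tag{B.4}$$

Let $\rho_0$ have second moment at most $CN$, and put $\rho_t=\rho_0S_t$. If $X$ solves (PS) from $x$, the process $X_s+(1-s)(x'-x)$ starts at $x'$ and ends at $X_1$. Its drift differs from $\boldsymbol b$, evaluated along it, by at most $(L+1)|x-x'|$. Girsanov's theorem gives
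$$\mathrm{KL}(\delta_xS_1\|\delta_{x'}S_1)\le\tfrac14(L+1)^2|x-x'|^2.$$
Averaging over $x\sim\rho_0$ and $x'\sim\pi_N$, joint convexity yields $\mathrm{KL}(\rho_1\|\pi_N)\le CN$.

Entropy dissipates at rate $4\mathcal E(\sqrt{d\rho_t/d\pi_N})$. So for $T\ge2$ there is $s\in[1,T]$ at which $g=\sqrt{d\rho_s/d\pi_N}$ satisfies $\mathcal E(g)\le CN/T$.

Apply (B.4) and (B.2) to this $g$. The resulting weights sum to $1$ up to the same error, so we may normalize them. Now run the diffusion from time $s$ to time $T$ and use part 3. We obtain a probability vector $w$ with
$$\Big\|\rho_T-\sum_jw_j\pi_N^j\Big\|_{\rm TV}\le C\Big(\frac{N^m}{\sqrt T}+\sqrt T\,e^{-cN}\Big).\tag{B.5}$$

**§ Relaxation of the algorithm.** Set $T_0=N^{2m+4p+4}$. If $q$ is large enough and $k\ge N^q$, there is $l\in[k/2,k)$ such that $T=\sum_{i=l+1}^k\gamma_i$ lies in $[T_0,T_0+K]$. The largest step in this window satisfies $\bar\gamma\le Ck^{-\varrho}$. After enlarging $q$, we have $NT^3\bar\gamma\le N^{-4p-4}$.

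Use Lemma B.4, Pinsker's inequality, and (B.5) with $\rho_0=\mathrm{law}(x_l)$. They give
$$\mathbb E|x_k-\tilde x_k|^2\le CN^{-4p-4},\qquad\Big\|\mathrm{law}(\tilde x_k)-\sum_jw_j\pi_N^j\Big\|_{\rm TV}\le CN^{-2p-2}.$$
The last two measures have second moment at most $CN$. A maximal coupling and Cauchy–Schwarz bound their $\mathcal W_1$ distance by $CN^{-p-1/2}$. This proves part 1.

**§ Localization.** Since $\mu_y\le C\nu$, each moment of $\mu_y$ is bounded uniformly in $y$. By [12, Thm. 1], $N$ independent samples from $\mu_y$ satisfy $\mathbb E\,\mathcal W_2^2(\mu_x,\mu_y)\le CN^{-2/(d+4)}$. The $L^2$ bound of Lemma A.3 then gives
$$\int\mathcal W_2(\mu_x,\mu_y)\,\pi_{N,y}(dx)\le CN^{-1/(d+4)}.\tag{B.6}$$
Also $\mathcal W_2(\mu_y,\mathcal M_j)\le C\,\mathrm{dist}(y,Y_j)^{1/2}$. Taking $\eta=N^{-1/(2s_0)}$ in (B.1) proves the rate in part 2.

**§ The limit of each phase.** We use the following consequence of resolution of singularities ([1, Ch. 7], [26, Ch. 4]). Let $\psi\ge0$ be analytic, and nowhere locally zero, near the support of $\phi\in C_c^\infty(\mathbb R^m)$. Then $\int\phi\,e^{-N\psi}$ has an asymptotic expansion in the functions $N^{-\tau}(\log N)^l$, where $0\le l<m$ and $\tau$ runs through finitely many arithmetic progressions of positive rationals.

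Take $\psi=\Psi-c_j$, and choose the cutoff $\chi$ above with support where $\Psi$ is analytic. The expansion of $\int\chi e^{-N\psi}$ has a nonzero leading term, since this integral is at least $cN^{-m}$. For smooth $u$, the ratio $\int u\chi e^{-N\psi}/\int\chi e^{-N\psi}$ is bounded by $\|u\|_\infty$. Comparing the two expansions shows that it converges. Thus the normalized measures $\chi e^{-N\psi}dy$ converge weakly.

By (B.1) and the uniform convergence of $Z_N$ to a positive continuous function, $\sigma_N^j$ also converges weakly, to a measure on $Y_j$. Let $\mathsf P_j$ be its image under $y\mapsto\mu_y$. Together with (B.6), this proves part 2. ∎

### B.2 Proof of Theorem 2

**§ Comparison of spectra.** Replacing $\pi_N$ and $e^{-N\Psi}dy$ by the marginals of $J_N$ changes Rayleigh quotients by bounded factors.

Suppose $\lambda_j\le c$ for a small constant $c$, and let $f$ lie in the span of the first $j$ eigenfunctions. Lemma A.5 gives
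$$\mathbb E_J\bar f^2\ge\tfrac12\mathbb E_Jf^2,\qquad\tfrac1N\mathbb E_J|\nabla\bar f|^2\le C\lambda_j\,\mathbb E_J\bar f^2 .$$
So $f\mapsto\bar f$ is injective on this span, and the min–max principle gives $\lambda_j^\Psi\le C\lambda_j$. In the same way, the map $u\mapsto\hat u$ gives $\lambda_j\le C\lambda_j^\Psi$ whenever $\lambda_j^\Psi\le c$. These two implications prove part 1.

**§ The spectral gap.** Let $y_*$ correspond to $\mu_*$. By Lemma B.1, each $y$ is connected to a critical point within $\{\Psi\le\Psi(y)\}$. It is therefore connected to $y_*$ within $\{\Psi\le\Psi(y)+\Delta_*+1/N\}$. Lemma B.2 gives $\lambda_2^\Psi\ge cN^{1-2m}e^{-N\Delta_*}$.

If $\Delta_*>0$, choose a critical point $y$ with $H(y,y_*)\ge\Psi(y)+\Delta_*-1/N$. Lemma B.3 gives $\lambda_2^\Psi\le CN^{m+1}e^{-N\Delta_*}$. If $\Delta_*=0$, testing with one coordinate of $x^1$ gives $\lambda_2\le C$. Part 2 now follows from part 1.

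**§ The remaining eigenvalues.** The depths are positive by Lemma B.1(b) and (c). Fix $2\le j\le n$. At least $j$ wells have depth at least $\Delta_j$. Applying Lemma B.3 to one point from each of $j$ such wells gives $\lambda_j^\Psi\le CN^{m+1}e^{-N\Delta_j}$.

For the lower bound, also allow $j=n+1$, with $\Delta_{n+1}=0$. Call a well deep if its depth exceeds $\Delta_j$. There are at most $j-1$ deep wells.

From any $y$, descend to a well. While the current well is not deep, move to one of smaller index, rising by at most $\Delta_j+1/N$. The values of the visited wells do not increase. So we reach a deep well within $\{\Psi\le\Psi(y)+\Delta_j+1/N\}$.

Apply Lemma B.2 with one base point in each deep well. On the common kernel of the resulting functionals, which has codimension at most $j-1$, the Rayleigh quotient is at least $cN^{1-2m}e^{-N\Delta_j}$. The min–max principle and part 1 complete the proof. ∎

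### B.3 On Propagation of Chaos

*Proof of Corollary 1.* Lemma A.3 gives $\mathrm{KL}(\pi_{N,y}\|\mu_y^{\otimes N})\le C$. By exchangeability, superadditivity of entropy and Pinsker's inequality, the $r$-particle marginal of $\pi_{N,y}$ is within $C\sqrt{r/N}$ of $\mu_y^{\otimes r}$ in total variation.

Replacing $y$ by a measurably chosen nearest point of $Y_j$ costs at most $Cr\,\mathrm{dist}(y,Y_j)$. By (B.1), the mean of this cost is polynomially small. Bounded second moments convert these estimates into a polynomial bound in $\mathcal W_1$. Theorem 1(1) concludes. ∎

### B.4 Supporting Lemmas

For $y\in D$, let $\Gamma(y)$ be the connected component of $y$ in $\{y'\in D:\Psi(y')\le\Psi(y)\}$.

**Lemma B.1.** Under Assumptions 1–2, each $\Gamma(y)$ contains a critical point. If Assumption 3 also holds, the critical set has finitely many components, and $\Psi$ is constant on each. Let $Y_1,\dots,Y_n$ be those consisting of local minimizers, with values $c_j$. Then $n\ge1$, and there are $s_0\ge1$ and a Borel partition $D_1,\dots,D_n$ of $D$ such that:

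- (a) $Y_j\subset\Gamma(y)$ for all $y\in D_j$;
- (b) $Y_j$ lies in the interior of $D_j$;
- (c) $\Psi(y)-c_j\ge c\,\mathrm{dist}(y,Y_j)^{s_0}$ on $D_j$.

*Proof.* Let $y'$ minimize $\Psi$ on the compact set $\Gamma(y)$. If $\nabla\Psi(y')\ne0$, a short segment in the direction $-\nabla\Psi(y')$ stays in $D$ and decreases $\Psi$. That segment would lie in $\Gamma(y)$, a contradiction. So $y'$ is critical.

Now let Assumption 3 hold. We use three classical facts [6]:

- semianalytic sets are locally connected;
- an analytic function is locally constant on its critical set;
- on compact sets, the absolute value of an analytic function dominates a multiple of a power of the distance to its zero set.

The critical set is compact, so the first two facts give finitely many components, with $\Psi$ constant on each.

By local connectedness, all points of $\{\Psi\le\Psi(y)\}$ near $y'$ belong to $\Gamma(y)$. Hence $y'$ is a local minimizer of $\Psi$. The critical component of $y'$ lies in $\Gamma(y)$, and each of its points also minimizes $\Psi$ there. So this component is one of the $Y_j$.

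It follows that the sets $E_j=\{y:Y_j\subset\Gamma(y)\}$ cover $D$. They are closed, because Hausdorff limits of compact connected sets are connected. Put $D_j=E_j\setminus\bigcup_{i<j}E_i$, so that (a) holds.

Choose small disjoint open neighborhoods $O_j$ of the $Y_j$, such that $\Psi$ is analytic, $\Psi\ge c_j$, and there is no other critical point near $\overline{O_j}$. Equality $\Psi=c_j$ holds there only on $Y_j$. So $\Psi>c_j+\eta$ on $\partial O_j$ for some $\eta>0$.

If $\Psi(y)<c_j+\eta$, the set $\Gamma(y)$ cannot meet $\partial O_j$. Therefore
$$D_j\cap\{\Psi<c_j+\eta\}=O_j\cap\{\Psi<c_j+\eta\}.$$
This gives (b). Together with the third fact, it gives (c). ∎

**Lemma B.2.** Let $y_*\in D$ and $\Delta\ge0$. Let $E$ be the set of $y$ that are joined to $y_*$ by a connected subset of $\{\Psi\le\Psi(y)+\Delta\}$. There is a bounded linear functional $\ell$ such that, for $u\in H^1(D)$,
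$$\int_E(u-\ell(u))^2e^{-N\Psi}\le CN^{2m-2}e^{N\Delta}\int_D|\nabla u|^2e^{-N\Psi}.$$

*Proof.* The set $E$ is closed, by the argument used for $E_j$ above. Take a maximal $1/N$-separated subset of $D$. Around each of its points, let $Q$ and $Q^*$ be the intersections of $D$ with the closed balls of radii $1/N$ and $3/N$.

There are at most $CN^m$ cells $Q$. They cover $D$ and have volume of order $N^{-m}$. The sets $Q^*$ are convex and have bounded overlap. Write $u_Q$ for the Lebesgue average on $Q$. If $Q$ meets $Q'$, the Poincaré inequality on $Q^*$ gives
$$\int_Q(u-u_Q)^2+N^{-m}(u_Q-u_{Q'})^2\le CN^{-2}\int_{Q^*}|\nabla u|^2.$$

Let $\ell(u)$ be the average over a fixed cell containing $y_*$. Suppose $Q$ contains a point $y\in E$. A chain of distinct cells $Q_1=Q,Q_2,\dots$, each meeting the next and the connecting set, leads to that fixed cell. Cauchy–Schwarz along the chain gives
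$$\int_Q(u-\ell(u))^2\le CN^{m-2}\sum_i\int_{Q_i^*}|\nabla u|^2.$$
We have $\Psi\ge\Psi(y)-C/N$ on $Q$, and $\Psi\le\Psi(y)+\Delta+C/N$ on each $Q_i^*$. Insert the weights, use the bounded overlap, and sum over $Q$. ∎

**Lemma B.3.** Let $\Delta\ge2/N$. Suppose $y_1,\dots,y_j\in D$ satisfy $H(y_i,y_l)\ge\max(\Psi(y_i),\Psi(y_l))+\Delta$ for $i\ne l$, with heights computed for $\Psi$. Then $\lambda_j^\Psi\le CN^{m+1}e^{-N\Delta}$.

*Proof.* Let $G_i$ be the component of $y_i$ in $\{\Psi<\Psi(y_i)+\Delta\}$. These sets are path-connected, so the hypothesis makes them disjoint. Define the Lipschitz functions
$$u_i=\mathbf 1_{G_i}\min\{1,\,N(\Psi(y_i)+\Delta-\Psi)\}.$$
Each equals $1$ within distance $c/N$ of $y_i$. Hence
$$\int u_i^2e^{-N\Psi}\ge cN^{-m}e^{-N\Psi(y_i)},\qquad\frac1N\int|\nabla u_i|^2e^{-N\Psi}\le CNe^{-N(\Psi(y_i)+\Delta)}.$$
Apply the min–max principle to their span. ∎

**Lemma B.4.** Under Assumptions 1, 2 and 4, $\sup_k\mathbb E|x_k|^2\le CN$. Let $l<k$, $T=\sum_{i=l+1}^k\gamma_i\ge1$ and $\bar\gamma=\max_{l<i\le k}\gamma_i$. Then there is a random vector $\tilde x_k$ with
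$$\mathbb E|x_k-\tilde x_k|^2\le CNT^2\bar\gamma,\qquad\mathrm{KL}\big(\mathrm{law}(\tilde x_k)\,\|\,\mathrm{law}(x_l)S_T\big)\le CNT^3\bar\gamma .$$

*Proof.* Put $a_k=\mathbb E|x_k|^2$ and $\gamma=\gamma_{k+1}$. Expanding the square in (SAA) and using Lemma A.1 gives
$$a_{k+1}\le(1-\alpha\gamma+C\gamma^{3/2})a_k+C\gamma N.$$
After a number of steps independent of $N$, the factor lies between $0$ and $1-\alpha\gamma/2$. This proves the moment bound.

For $l\le j\le k$, define
$$\tilde x_j=x_j-\sum_{i=l+1}^j\gamma_i(\zeta_i+\varepsilon_i).$$
Martingale orthogonality for the noise, and Cauchy–Schwarz for the bias, give $\mathbb E|x_j-\tilde x_j|^2\le CNT^2\bar\gamma$.

Now write $\gamma=\gamma_{j+1}$ and $v=\boldsymbol b(x_j)$. Given $\mathcal F_j$, the vector $\tilde x_{j+1}$ has law $\mathcal N(\tilde x_j+\gamma v,2\gamma I)$. By Girsanov's theorem, its relative entropy with respect to $\delta_{\tilde x_j}S_\gamma$ is at most
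$$\frac14\int_0^\gamma\mathbb E_B\big|v-\boldsymbol b(\tilde x_j+sv+\sqrt2B_s)\big|^2ds\le C\gamma\big(|x_j-\tilde x_j|^2+\gamma^2|v|^2+\gamma N\big).$$
By convexity, conditioning on $\tilde x_j$ alone can only decrease the expected relative entropy. Summing over $j$ with the chain rule proves the second bound. ∎

## C Proofs for the Applications and the Example

### C.1 Two-Layer Neural Networks

*Proof of Corollary 2.* Take $\mathbb H=\mathbb R^M$, $\varphi(w)=(\kappa(\langle w,z_l\rangle))_l$ and $R(h)=\frac1M\sum_l\ell(h_l,y_l)$. Assumptions 1–3 hold. The minibatch error is conditionally centered and bounded for each particle, so $|\zeta_k|^2\le CN$. There is no bias. ∎

### C.2 Kinetic Equations

*Proof of Corollary 3.* Take $\mathbb H=L^2(|\varpi|;\mathbb R^2)$, with
$$\varphi(z)(\omega)=(\cos\langle\omega,z\rangle,\ \sin\langle\omega,z\rangle),\qquad R(h)=\tfrac12\int|h(\omega)|^2\,\varpi(d\omega).$$
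Then $R(\mu(\varphi))=\frac12\iint W(z-z')\,d\mu\,d\mu$. The moment condition and dominated convergence give the required regularity of $\varphi$. As a bounded quadratic form, $R$ is analytic. Random-batch errors are bounded for each particle, since $\nabla W$ is bounded.

The proximal scheme is
$$x_{k+1}^i=x_k^i-\gamma f_k(x_{k+1}^i)+\sqrt{2\gamma}\,\xi_{k+1}^i,\qquad f_k=\nabla V+\nabla W*\mu_{x_k},$$
where $\gamma=\gamma_{k+1}$. Put $L'=\|\nabla^2V\|_\infty+\|\nabla^2W\|_\infty$. As in [16, App. C.4], the bias satisfies
$$|\varepsilon_{k+1}|\le L'|x_{k+1}-x_k|\le L'\big(\gamma|\boldsymbol b(x_k)|+\gamma|\varepsilon_{k+1}|+\sqrt{2\gamma}\,|\xi_{k+1}|\big).$$
Since $\gamma L'\le1/2$, we obtain $\mathbb E|\varepsilon_{k+1}|^2\le C(\gamma^2\mathbb E|\boldsymbol b(x_k)|^2+\gamma N)$. Lemma A.1 then gives Assumption 4. ∎

### C.3 No Universal Exponent

*Proof of Proposition 3.*

**The model.** Let $\nu$ be standard Gaussian on $\mathbb R^{r+1}$, and let $\varphi(z)=(3\tanh z_l)_l$. The Cramér transform of $\varphi$ under $\nu$ is $I(h)=\sum_lI_1(h_l)$, where $I_1$ is even, convex and analytic on $(-3,3)$.

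Choose a smooth cutoff $0\le\chi_0\le1$ that is supported in $(-3,3)$ and equals $1$ on $[-2,2]$. Put $\tilde I(h)=\sum_l\int_0^{h_l}\chi_0I_1'$. Writing $h=(s,v)\in\mathbb R\times\mathbb R^r$, define
$$f(s,v)=s^2|v|^2+|v|^4+\frac{s^6}6-\frac{s^5}5,\qquad R=f-\tilde I .$$

Stationary measures are the tilts $\nu_{-\nabla I(h)}$ with $\nabla(R+I)(h)=0$. The derivative of $I-\tilde I$ in $h_l$ is zero or has the sign of $h_l$, and it vanishes for $|h_l|\le2$. So a critical point must have $v=0$, and then $s\in\{0,1\}$. The function $R$ is analytic near both points.

For $h\in[-2,2]^d$ we have $F(\nu_{-\nabla I(h)})=f(h)$. Hence $h=0$, which corresponds to $\nu$, is not a local minimizer. It is degenerate, since $F(\mu)\ge f(\mu(\varphi))\ge-C\,\mathcal W_2(\mu,\nu)^5$. The point $(1,0)$ corresponds to $\mu_*$, with value $-1/30$.

**The law of the features.** On $[-2,2]^d$, the law of $h(x)$ under $\pi_N$ is $Z^{-1}e^{-Nf}\mathfrak m_N$, where $Z$ is the normalizing constant and
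$$\mathfrak m_N(E)=\int e^{NI(h(x))}\mathbf 1_E(h(x))\,d\nu^{\otimes N}.$$
Let $E\subset[-2,2]^d$ be a cube with center $h_0$ and side $\ell_0/\sqrt N$. Tilting each particle to have feature mean $h_0$ gives
$$\mathfrak m_N(E)=\mathbb E\Big[e^{N(I(h)-I(h_0)-\langle\nabla I(h_0),h-h_0\rangle)}\mathbf 1_E(h)\Big].$$
On $E$ the exponent lies between $0$ and a constant. For a large fixed $\ell_0$, Chebyshev's inequality therefore gives $\frac12\le\mathfrak m_N(E)\le C$.

**The bottleneck.** Let $0\le\chi_1\le1$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. With $(s,v)=h(x)$, set
$$g(x)=\chi_1(N^{1/5}s)\,\chi_1(|v|).$$
On $\{|h|\le N^{-1/4}\}$ we have $g=1$ and $Nf\le C$. Counting cubes gives $Z\pi_N(g^2)\ge cN^{(r+1)/4}$.

Where $\nabla g\ne0$, we have $|s|\le N^{-1/5}$, and either $|s|\ge N^{-1/5}/2$ or $|v|\ge1/2$. In both cases $Nf\ge-1+N^{3/5}|v|^2/4$. Also $|\nabla g|^2\le CN^{-3/5}$. Summing over cubes gives
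$$Z\,\mathcal E(g)\le CN^{-3/5}N^{3/10}N^{r/5}.$$
Therefore $\mathcal E(g)\le CN^{-r/20}\pi_N(g^2)$.

A cube centered at $(1,0)$ shows that $Z\ge ce^{N/30}$, whereas $Z\pi_N(g>0)\le CN^{d/2}$. So $\pi_N(g>0)\to0$ and $\mathrm{Var}_{\pi_N}g\ge\frac12\pi_N(g^2)$. This proves $\lambda_2\le CN^{-r/20}$.

Finally, start (PS) from $g^2\pi_N/\pi_N(g^2)$. By (B.3),
$$\mathbb P(g(X_t)=0)\le\frac{2t\,\mathcal E(g)}{\pi_N(g^2)}\le CtN^{-r/20}.$$
When $g(X_t)>0$, the first feature satisfies $|s|\le N^{-1/5}$. This feature is $3$-Lipschitz in $\mathcal W_2$ and equals $1$ at $\mu_*$. Hence $\mathcal W_2(\mu_{X_t},\mu_*)\ge1/4$ for large $N$. ∎
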